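# PODNO versus FNO: An Exponential Separation for Schrödinger Equations in Rough Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove that Proper Orthogonal Decomposition Neural Operators (PODNO) can need exponentially fewer weights than Fourier Neural Operators (FNO) on a fixed nonlinear dispersive equation. We consider the cubic nonlinear Schrödinger (NLS) equation on $\mathbb T^d$, $d\le2$, with a Gaussian random potential of smoothness $s>0$. The initial data form an analytic family with finitely many parameters, such as a family of wave packets. For almost every potential, PODNO with $S$ weights attains the error $\exp(-cS^{\kappa})$ for some $\kappa>0$. FNO converges only algebraically, whatever its depth and weights, even if it receives the potential as an input. The same holds for every basis fixed in advance. For ReLU activation and polylogarithmic depth, the exact FNO rate is $S^{-(s+2)/d+o(1)}$. In addition, we characterize the linear operators that are diagonal in the POD basis of their own snapshots. They include all Schrödinger propagators with real potentials acting on real data.

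## 1. Introduction

A classical spectral method expands the solution of a partial differential equation in a basis chosen beforehand, and its accuracy is limited by the smoothness of that solution. Neural operators combine such expansions with pointwise nonlinearities. The best known example is FNO [15], which alternates Fourier multipliers on finitely many modes with an activation function. It is universal, and it attains algebraic rates on many equations by emulating spectral schemes [4, 10].

Cheng, Wang, Wang and Azaiez [5] proposed PODNO, which replaces the Fourier modes by the POD modes of the training inputs and outputs. In their experiments on the NLS and Kadomtsev–Petviashvili (KP) equations it is more accurate than FNO, and they attribute this to the high frequencies in the solutions. Their theorem is a universality statement for Generalized Spectral Operators (GSO), which does not distinguish between bases. It also uses dense coupling between modes, whereas their implementation treats each mode separately. Later work extends universality [20] and compares the architectures numerically [20, 21]. To our knowledge, no advantage of the POD basis over FNO has been proved.

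The usual explanation is that FNO discards high modes. This is not a proof, because activations create new frequencies and the pointwise path carries the full input. In fact, a single mode suffices for universality [11], and FNO converges exponentially on some discontinuous solutions [13]. Existing lower bounds do not settle the matter either. They concern linear reconstruction [12], the worst operator in a large class [14], or weights that depend continuously on the equation [18].

We prove the separation for the NLS equation with a rough potential. Theorem 3.1 gives an almost sure algebraic lower bound for every prescribed basis, with no restriction on the weights. It also gives a matching FNO upper bound, and a stretched exponential bound for PODNO with mode-wise multipliers and finitely many random snapshots. The reason for the lower bound is that each frequency band of the potential scatters part of the solution into a dispersing random wave. At a point $x$, this wave cannot be inferred from the potential at $x$ and the few global coefficients that the network computes. Theorem 4.1 then explains how mode-wise multipliers can succeed in a basis built without reference to the equation. Conservation of mass and time reversal make that basis diagonalize the linear flow.

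Several ingredients come from earlier work. Pseudo-dimension was used for approximation lower bounds by Maiorov and Ratsaby [16]. The nearly linear motion of high frequencies under periodic NLS was studied by Erdoğan and Zharnitsky [7]. Our upper bounds use the averaging idea of [11] and the emulation of analytic maps in [17, 22]; a similar construction would apply to PCA-Net [2]. That POD modes inherit the symmetries of their snapshots goes back to Sirovich [19].

Section 2 defines the architectures. Section 3 states the separation, Section 4 treats exact diagonalization, and Section 5 concludes. Appendix A proves the lower bound, Appendix B the upper bounds, and Appendix C the results of Section 4.

## 2. Neural Operators

We fix the notation in Subsection 2.1 and describe the networks in Subsection 2.2.

### 2.1. General setup

We identify $\mathbb T^d$ with $[0,2\pi)^d$ and give it the normalized Lebesgue measure. We write $\|\cdot\|$ for the $L^2$ norm. Given inputs $a_\xi$ indexed by $\xi\in\Xi=[-1,1]^r$ and a solution operator $\mathcal G$, the error of a network $\mathcal N$ is
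$$\operatorname{Err}(\mathcal N)=\big(\mathbb E_\xi\|\mathcal G(a_\xi)-\mathcal N[a_\xi]\|^2\big)^{1/2},\qquad \xi\ \text{uniform on }\Xi .$$

Let $(\zeta_k)_{k\in\mathbb Z^d}$ denote the Fourier coefficients of a real white noise. They are jointly Gaussian, with $\zeta_{-k}=\bar\zeta_k$ and $\mathbb E\zeta_k\bar\zeta_l=\delta_{kl}$. The *random wave of bandwidth* $\Lambda\in\mathbb N$ is
$$g=n^{-1/2}\sum_{k\in B_\Lambda}\zeta_ke^{ik\cdot x},\qquad B_\Lambda=\{k:|k|_\infty\le\Lambda\},\quad n=(2\Lambda+1)^d. \tag{2.1}$$
It is real, $\mathbb Eg(x)^2=1$, and its covariance operator has norm $1/n$.

### 2.2. GSO, FNO and PODNO structure

**Definition 2.1 (GSO).** Let $\phi_1,\dots,\phi_N$ be real and orthonormal. A GSO of depth $L$ and width $d_v$ is a map
$$\mathcal N=\mathcal Q\circ\mathcal L_{L-1}\circ\sigma\circ\cdots\circ\sigma\circ\mathcal L_0\circ\mathcal P,\qquad \mathcal L_\ell v=W_\ell v+b_\ell+\sum_{k=1}^NR_{\ell,k}\langle v,\phi_k\rangle\phi_k .$$
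Here $W_\ell,R_{\ell,k}\in\mathbb R^{d_v\times d_v}$ and $b_\ell\in\mathbb R^{d_v}$. The lifting $\mathcal P[a](x)$ is affine in $(a(x),x)$, the projection $\mathcal Q$ is pointwise affine, and $\sigma$ is ReLU or GELU. A complex field occupies two channels. The *size* $S=Ld_v^2(N+1)$ is the number of trainable weights, up to a constant factor.

This is the mode-wise architecture of [5], with the coordinates appended to the input as is customary for FNO. We compare two choices of basis.

**Prescribed basis.** The modes are the first $N$ terms of an orthonormal sequence fixed in advance. FNO has the modes $e^{ik\cdot x}$, $k\in B_\Lambda$, and complex multipliers with $R_{\ell,-k}=\overline{R_{\ell,k}}$. Our lower bounds use only that the sum in $\mathcal L_\ell$ lies in the span of the modes. They therefore cover FNO through the real trigonometric basis.

**POD basis.** Given $M$ training pairs, take the real and imaginary parts of all inputs and outputs as snapshots. Following [5], we include the constant mode $\phi_1=1$. The remaining modes are the leading POD modes of the snapshots with their spatial means removed. A GSO over this basis is a PODNO.

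## 3. Separation of PODNO and FNO

Subsection 3.1 introduces the equation and the data, and Subsection 3.2 states the main theorem.

### 3.1. Nonlinear Schrödinger equations in rough media

Let $d\in\{1,2\}$, $\lambda\ge0$ and $0<\epsilon\le2$. We consider
$$i\partial_tu+\Delta u+Vu=F(u):=\frac{2\lambda}{\epsilon}(|u|^\epsilon-1)u,\qquad u(0)=a, \tag{3.1}$$
on $\mathbb T^d$. We fix $T>0$ with $T\notin2\pi\mathbb Z$ and set $\mathcal G(a)=\mathcal G_V(a)=u(T)$.

**Assumption 3.1 (Medium).** The potential is one realization of
$$V=V_0+\sum_{k\in\mathbb Z^d}\sqrt{\mu_k}\,\zeta_ke^{ik\cdot x},\qquad \mu_k=\mu_{-k}\asymp(1+|k|)^{-2s-d},\quad s>0,$$
where $V_0$ is smooth and real.

The random part may have arbitrarily small variance. Almost surely, $V\in C^t$ for all $t<s$.

**Assumption 3.2 (Data).** The map $\xi\mapsto a_\xi\in H^{s+2}(\mathbb T^d;\mathbb C)$ is deterministic and real-analytic near $\Xi$. On $\Xi$ it is injective, and so is its differential.

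An example is the periodized form of the wave packets in [5],
$$\sum_j\exp\big(-\theta|x-\beta_j|^2+i\gamma_j\cdot x\big),$$
with the centers $\beta_j$ ranging over disjoint closed boxes in the torus. The $k$-th Fourier coefficient is $e^{-|k|^2/4\theta}\sum_jc_jz_j^k$, where $c_j\neq0$ and $z_j=\exp(\gamma_j/2\theta-i\beta_j)$ componentwise. Both injectivity conditions hold because the sequences $z^k,k_1z^k,\dots,k_dz^k$, taken over distinct $z$, are linearly independent. After rescaling the domain, the final time of [5] is $T=\pi^2/2$, which is admissible.

### 3.2. Lower and upper error bounds

**Theorem 3.1 (Exponential separation).** *Let Assumptions 3.1 and 3.2 hold, put $q=(s+2)/d$, and fix a prescribed basis. For almost every $V$ and every $\delta>0$, there are $c,C>0$ with the following properties.*

*(a) Every GSO over the prescribed basis, even with $V$ as an additional input channel, satisfies*
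$$\operatorname{Err}(\mathcal N)\ge c\,(SL)^{-q-\delta}\ \ \text{for ReLU},\qquad \operatorname{Err}(\mathcal N)\ge c\,S^{-4q-\delta}\ \ \text{for GELU}.$$

*Suppose also that the equation is cubic ($\epsilon=2$) or linear ($\lambda=0$). Then the following hold for either activation, without $V$ as an input.*

*(b) For every large $S$, there is an FNO of size at most $S$ and depth at most $C\log^2S$ with $\operatorname{Err}(\mathcal N)\le CS^{-q+\delta}$.*

*(c) Let $p\ge2$ be an integer, and draw $M\ge p^{2r+1}$ training parameters independently and uniformly from $\Xi$. With probability at least $1-Ce^{-cp}$, there is a PODNO with at most $4p^r+1$ modes such that*
$$S\le Cp^{3r+4},\qquad \sup_{\xi\in\Xi}\|\mathcal G(a_\xi)-\mathcal N[a_\xi]\|\le Ce^{-cp}.$$

The proof is given in Appendices A and B. Thus an accuracy $\eta$ costs PODNO $O(\log^{3r+4}(1/\eta))$ weights, while FNO needs a positive power of $1/\eta$. For ReLU and polylogarithmic depth, that power is exactly $d/(s+2)$.

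**Remark 3.1.** The proof of (a) applies to a single nonzero input. Hence the lower bound persists if the weights are chosen anew for each input.

**Remark 3.2.** As in [5], size counts trainable weights. The POD modes must also be stored, but they come from one singular value decomposition. The theorem asserts that good weights exist, and makes no claim about finding them by training.

## 4. Exact Diagonalization by the POD Basis

For linear flows, a single layer can suffice. Subsection 4.1 determines when this happens, and Subsection 4.2 applies the answer to data dominated by high frequencies. In this section the real and imaginary parts of a field are stacked into one snapshot, and no constant mode is added.

### 4.1. Operators that are diagonal in their POD basis

Let $H$ be a real Hilbert space, $E\subset H$ a subspace, and $A:E\to H$ a nonzero linear map. Inputs $a_1,\dots,a_M\in E$ give the snapshot covariance
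$$\Sigma=\sum_j(a_j\otimes a_j+Aa_j\otimes Aa_j).$$
We say that *POD diagonalizes* $A$ if, for every finite list of inputs, the range of $\Sigma$ has an orthonormal eigenbasis $(\phi_k)$ such that
$$Aa_j=\sum_kR_k\langle a_j,\phi_k\rangle\phi_k\quad\text{for all }j$$
with some real numbers $R_k$.

**Theorem 4.1 (Diagonalization).** *POD diagonalizes $A$ if and only if there is $c\in\mathbb R$ such that*
$$\langle a,Ab\rangle=\langle Aa,b\rangle,\qquad \|Aa\|^2-\|a\|^2=c\,\langle a,Aa\rangle\qquad(a,b\in E). \tag{4.1}$$
*In that case each $R_k$ can be taken to be a root of $t^2=ct+1$. Moreover, for every $N$ and every $a\in E$, whether or not it is a training input,*
$$\sum_{k\le N}R_k\langle a,\phi_k\rangle\phi_k=\sum_{k\le N}\langle Aa,\phi_k\rangle\phi_k. \tag{4.2}$$

By (4.2), the mode-wise layer returns the best approximation of $Aa$ in the span of the retained modes. For an isometry, (4.1) reduces to the symmetry condition, and the weights are $\pm1$. We give three examples.

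- **Schrödinger equation.** Let $A=e^{iT(\Delta+V)}$ with $V$ real and bounded, and let $E$ consist of the real functions. Then $A$ is an isometry, and $\operatorname{Re}\langle a,Ab\rangle=\langle a,\cos(T(\Delta+V))b\rangle$ is symmetric.
- **Linear KP equation.** The propagator is orthogonal, and the reflection $x\mapsto-x$ conjugates it to its inverse. Hence (4.1) holds on functions that are odd in $x$. The KP initial data of [5] have this symmetry.
- **Heat equation.** Condition (4.1) fails whenever $E$ contains two eigenfunctions with different eigenvalues, since $t\mapsto t-1/t$ is injective for $t>0$.

### 4.2. Data dominated by high frequencies

**Corollary 4.1.** *Let $\mathcal G=e^{iT\Delta}$ with $T/2\pi$ irrational. Let $a_\xi=\sum_{j\le r}\xi_jg_j$, where the $g_j$ are independent copies of (2.1), drawn once.*

*(a) Any $r$ linearly independent training inputs give a POD basis in which one layer, with at most $2r$ weights equal to $\pm1$, is exact for all $a_\xi$.*

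*(b) Let $\Lambda\to\infty$ and $m\log m=o(n)$. With probability tending to one, every ReLU GSO over a prescribed basis with $SL\le m$ satisfies $\operatorname{Err}(\mathcal N)\ge(1-o(1))\operatorname{Err}(0)$.*

Below this threshold FNO is asymptotically no better than the zero operator. An FNO of size $O(n)$ is exact, so the threshold is sharp up to the logarithm.

## 5. Conclusion

In this paper, we showed that the choice of basis changes the convergence of a deep spectral neural operator from algebraic to stretched exponential. In a rough medium, the FNO rate is set by the smoothness of the potential, while the PODNO exponent depends only on the number of data parameters. For reversible linear flows, the POD basis also diagonalizes the propagator on the data.

The experiments of [5] use a trigonometric potential and $-1<\epsilon<1/2$, so our theorems do not cover them literally. Our lower bound needs some disorder and $\epsilon>0$, and our upper bounds need an analytic nonlinearity. The PODNO rate for non-analytic nonlinearities remains open, as does the sharp FNO exponent for GELU with unrestricted weights.

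## References

[1] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, *Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks*, J. Mach. Learn. Res., 20 (2019).

[2] K. Bhattacharya, B. Hosseini, N. B. Kovachki, and A. M. Stuart, *Model reduction and neural networks for parametric PDEs*, SMAI J. Comput. Math., 7 (2021).

[3] H. Brezis and T. Gallouet, *Nonlinear Schrödinger evolution equations*, Nonlinear Anal., 4 (1980).

[4] N. Chandramoorthy, D. Sanz-Alonso, and N. Waniorek, *From spectral methods to sample complexity bounds for Fourier neural operators*, arXiv:2607.00320.

[5] Z. Cheng, Z. Wang, L.-L. Wang, and M. Azaiez, *PODNO: Proper orthogonal decomposition neural operators*, arXiv:2504.18513.

[6] R. M. Dudley, *The sizes of compact subsets of Hilbert space and continuity of Gaussian processes*, J. Funct. Anal., 1 (1967).

[7] M. B. Erdoğan and V. Zharnitsky, *Quasi-linear dynamics in nonlinear Schrödinger equation with periodic boundary conditions*, Comm. Math. Phys., 281 (2008).

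[8] D. Haussler, *Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A, 69 (1995).

[9] M. Karpinski and A. Macintyre, *Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks*, J. Comput. System Sci., 54 (1997).

[10] N. Kovachki, S. Lanthaler, and S. Mishra, *On universal approximation and error bounds for Fourier neural operators*, J. Mach. Learn. Res., 22 (2021).

[11] S. Lanthaler, Z. Li, and A. M. Stuart, *Nonlocality and nonlinearity implies universality in operator learning*, arXiv:2304.13221.

[12] S. Lanthaler, S. Mishra, and G. E. Karniadakis, *Error estimates for DeepONets: A deep learning framework in infinite dimensions*, Trans. Math. Appl., 6 (2022).

[13] S. Lanthaler, R. Molinaro, P. Hadorn, and S. Mishra, *Nonlinear reconstruction for operator learning of PDEs with discontinuities*, arXiv:2210.01074.

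[14] S. Lanthaler and A. M. Stuart, *The parametric complexity of operator learning*, arXiv:2306.15924.

[15] Z. Li et al., *Fourier neural operator for parametric partial differential equations*, ICLR, 2021.

[16] V. Maiorov and J. Ratsaby, *On the degree of approximation by manifolds of finite pseudo-dimension*, Constr. Approx., 15 (1999).

[17] J. A. A. Opschoor, C. Schwab, and J. Zech, *Exponential ReLU DNN expression of holomorphic maps in high dimension*, Constr. Approx., 55 (2022).

[18] H. Schaeffer, *Neural network approximation and structural complexity of semilinear PDEs with lower bounds*, arXiv:2610.40384.

[19] L. Sirovich, *Turbulence and the dynamics of coherent structures. II. Symmetries and transformations*, Quart. Appl. Math., 45 (1987).

[20] D. Voderholzer, L. Vetter, and T. O'Leary-Roseberry, *AMOR: Adaptive modal operator refinement for operator learning on arbitrary meshes and irregular 3D geometries*, arXiv:2610.37485.

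[21] J. Westermann, B. Huber, T. O'Leary-Roseberry, and J. Zech, *Performance of neural and polynomial operator surrogates*, arXiv:2604.00689.

[22] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Netw., 94 (2017).

## Appendix A. Proof of the Lower Bound

We collect some known results, establish three lemmas, and then prove Theorem 3.1(a).

### A.1. Preliminaries

The *pseudo-dimension* of a class of real functions is the VC dimension of the sets $\{(z,t):f(z)>t\}$. For a complex class, we take the larger of the values for the real and imaginary parts. It does not increase when we substitute a fixed map in the argument, add a fixed function, multiply by a positive constant, or clip to an interval.

**Proposition A.1 ([1, 9]).** *Consider a feedforward architecture, possibly with skip connections, that has $W$ parameters, $U$ units and $L$ layers. Its pseudo-dimension is $O(WL\log W)$ for ReLU, and $O(W^2U^2)$ for a fixed Pfaffian activation such as GELU.*

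**Proposition A.2 (Packing and chaining [6, 8]).** *Let $\mathcal F$ take values in $[-A,A]$ and have pseudo-dimension at most $D\ge1$. For any points $z_i$ and independent standard Gaussians $\gamma_i$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1K\sum_{i=1}^K\gamma_if(z_i)\Big|\le CA\sqrt{D/K}.$$

**Proposition A.3 (Well-posedness).** *If $V$ is real and $\|V\|_\infty+\|a\|_{H^2}\le R$, then (3.1) has a unique solution in $L^\infty(0,T;H^2)\cap W^{1,\infty}(0,T;L^2)$, with norm at most $C(R)$.*

*Proof.* We recall the argument of [3] in the form needed here. Fourier–Galerkin approximations conserve mass and energy, so they are bounded in $H^1$. The equation then gives $\|u\|_{H^2}\le C(1+\|u_t\|)$. Differentiating it in time and using the Brezis–Gallouet inequality $\|u\|_\infty^2\le C\log(2+\|u\|_{H^2})$, we get
$$\tfrac{d}{dt}\|u_t\|\le\lambda\|u\|_\infty^\epsilon\|u_t\|\le C\|u_t\|\log(2+\|u_t\|).$$
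This bounds the approximations. Compactness gives existence, and Gronwall's inequality in $L^2$ gives uniqueness. ∎

### A.2. Local form of a GSO

For $m\ge2$, let $\mathfrak N_m$ be the set of GSOs over the prescribed basis that have $d_a\le3$ input channels and satisfy $SL\le m$ (ReLU) or $S^4\le m$ (GELU).

**Lemma A.1.** *There is a countable class $\mathcal F_m$ of functions $\mathbb T^d\times\mathbb R^{d_a}\to\mathbb C$, of pseudo-dimension at most $Cm\log m$, with the following property. For every $\mathcal N\in\mathfrak N_m$ and every input $w\in L^2$, the output $\mathcal N[w]$ lies in the $L^2$ closure of $\{f(\cdot,w(\cdot)):f\in\mathcal F_m\}$.*

*Proof.* Regard the vectors $R_{\ell,k}\langle v,\phi_k\rangle$ as free parameters. Then $\mathcal N[w](x)$ is the value of an ordinary network at $(w(x),x,\phi_1(x),\dots,\phi_N(x))$. This network has $L$ layers, and at most $CS$ parameters and units. By Proposition A.1, its pseudo-dimension is at most $D_0=Cm\log m$.

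There are at most $m^3$ architectures. By Sauer's lemma, if their union has pseudo-dimension $D\ge D_0$, then $2^D\le m^3(eD/D_0)^{D_0}$. Hence $D\le CD_0$. The output is $L^2$-continuous in the parameters, so rational parameters suffice. ∎

### A.3. Local fitting of Gaussian fields

The next lemma allows the fitting function to depend on the entire realization of the fields.

**Lemma A.2.** *Let $b$ and $Y$ be continuous, centered, jointly Gaussian fields on $\mathbb T^d$, with $b$ real. Suppose that both covariance operators have norm at most $C_0/n$, and that for all $x$,*
$$\mathbb Eb(x)^2=1,\qquad \mathbb E\,Y(x)b(x)=0,\qquad \mathbb E|Y(x)|^2\le C_0 .$$
*Let $\mathcal F$ be a countable class on $\mathbb T^d\times\mathbb R$ of pseudo-dimension at most $D$, where $1\le D\le n$. Then*
$$\mathbb E\Big(\|Y\|-\inf_{f\in\mathcal F}\|Y-f(\cdot,b)\|\Big)_+^2\le C(C_0)\,(D/n)^{1/9}.$$

*Proof.* By treating the two components separately, we may assume that $Y$ and $\mathcal F$ are real. Let $f_A$ be $f$ clipped to $[-A,A]$, and put $G=\sup_f|\langle Y,f_A(\cdot,b)\rangle|$. Draw independent uniform points $x_1,\dots,x_K$, where $K\le n$. Jensen's inequality gives
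$$\mathbb EG\le\mathbb E\sup_f\Big|\frac1K\sum_iY(x_i)f_A(x_i,b(x_i))\Big|. \tag{A.1}$$
For fixed points, write $Y(x_i)=Y_i'+Y_i''$, where $Y_i'$ is the projection in $L^2(\mathbb P)$ onto the span of $b(x_1),\dots,b(x_K)$.

**(Step 1)** We bound $Y'$. Fix $i$, and let $P$ project onto the span of the $b(x_j)$ with $j\ne i$. Put $p_1(x)=\mathbb E|Pb(x)|^2$ and $p_2(x)=\mathbb E|PY(x)|^2$. Since $P$ has rank below $K$, the covariance bounds give $\int p_1\le C_0K/n$ and $\int p_2\le C_0K/n$.

Because $Y(x_i)\perp b(x_i)$, whenever $p_1(x_i)\le1/2$ we have
$$\mathbb E|Y_i'|^2=p_2+\frac{(\mathbb E[PY\cdot Pb])^2}{1-p_1}\le\frac{p_2}{1-p_1}\le2p_2,$$
with all terms evaluated at $x_i$. Otherwise $\mathbb E|Y_i'|^2\le C_0\le2C_0p_1$. The point $x_i$ is independent of $P$, so averaging over it gives $\mathbb E|Y_i'|^2\le CK/n$. Thus $Y'$ contributes at most $CA(K/n)^{1/2}$ to (A.1).

**(Step 2)** We bound $Y''$. For fixed points, this vector is independent of $(b(x_i))_i$. Its covariance is at most that of $(Y(x_i))_i$. The latter is at most $C_0I+|O|$, where $O$ is its off-diagonal part and $|O|=(O^2)^{1/2}$.

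The expectation of a convex function of a centered Gaussian vector increases with the covariance. We may therefore replace $Y''$ by a sum of independent Gaussian vectors with covariances $C_0I$ and $|O|$. The first contributes at most $CA\sqrt{D/K}$, by Proposition A.2. The second contributes at most $A(\operatorname{tr}|O|/K)^{1/2}$.

Let $\mathcal C$ be the covariance operator of $Y$. Averaging over the points gives
$$\mathbb E\|O\|_F^2\le K^2\|\mathcal C\|\operatorname{tr}\mathcal C\le CK^2/n .$$
Since $\operatorname{tr}|O|\le\sqrt K\|O\|_F$, the second contribution is at most $CA(K/n)^{1/4}$ on average.

**(Step 3)** Taking $K=\lceil D^{2/3}n^{1/3}\rceil$ gives $\mathbb EG\le CA(D/n)^{1/6}$. Pointwise, $|Y-f_A|\le|Y-f|+Y^2/A$. Also $\|Y-f_A\|^2\ge\|Y\|^2-2G$. Hence, for every $f$,
$$\|Y\|-\|Y-f(\cdot,b)\|\le\sqrt{2G}+\|Y^2\|/A.$$
The right side has second moment at most $C(A(D/n)^{1/6}+A^{-2})$. Choose $A=(n/D)^{1/18}$. ∎

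### A.4. Response to one frequency band of the potential

**Lemma A.3.** *Fix $a\in H^2$ and $R,\eta,c_0>0$, and put $\alpha=c_0\Lambda^{-s-2}$. Let $h$ be deterministic and real, with $\|h\|_\infty\le R$. Let $u$ and $\tilde u$ solve (3.1) with potentials $h$ and $h-\alpha\Delta g$. There is $\vartheta\in\mathbb R$, independent of $g$, such that*
$$\mathbb P\Big(\Big\|\frac{\tilde u(T)-u(T)}{\alpha}-Z\Big\|>\eta\Big)\le\frac C\Lambda,\qquad Z=g\,u(T)-e^{-i\vartheta}e^{iT\Delta}(ga).$$
*The constant $C$ is independent of $h$ and $\Lambda$.*

*Proof.* **(Step 1)** We linearize the equation. The trigonometric polynomial $\Lambda^{-2}\Delta g$ has Gaussian values of bounded variance, and $\operatorname{Var}\|g\|^2=O(1/n)$. Bernstein's inequality, a union bound over $C\Lambda^d$ grid points, and Chebyshev's inequality show that
$$\|\alpha\Delta g\|_\infty\le\Lambda^{-s/2},\qquad\|g\|\le2, \tag{A.2}$$
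outside an event of probability $O(1/\Lambda)$.

Under (A.2), both solutions are bounded in $H^2$, and Gronwall's inequality gives $\|\tilde u-u\|\le C\Lambda^{-s/2}$. By interpolation, $\|\tilde u-u\|_\infty=o(1)$, uniformly in $t$ and $h$. Since $F$ is $C^1$ as a real map, $z=(\tilde u-u)/\alpha$ satisfies
$$(i\partial_t+\Delta)z=W_1z+W_2\bar z+(\Delta g)u+\rho,\qquad|\rho|\le o(1)|z|.$$
Here $W_1=\partial_uF(u)-h$ is real and $W_2=\partial_{\bar u}F(u)$. Both are bounded and independent of $g$.

Put
$$\omega(t)=\int W_1\,dx,\qquad\vartheta(t)=\int_0^t\omega,\qquad v=e^{-i\vartheta(t)}e^{it\Delta}(ga).$$
The difference $y=z-gu+v$ vanishes at $t=0$ and solves
$$(i\partial_t+\Delta)y=W_1y+W_2\bar y+\rho+\mathcal R, \tag{A.3}$$
where
$$\mathcal R=gW_3-(W_1-\omega)v-W_2\bar v-2\nabla g\cdot\nabla u .$$
The function $W_3=W_1u+W_2\bar u-F(u)+hu$ is bounded and independent of $g$.

**(Step 2)** We show that $I(t)=\int_0^te^{-it'\Delta}\mathcal R(t')\,dt'$ satisfies $\mathbb E\|I(t)\|^2\le C/\Lambda$ for $t\le T$.

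Suppose that $P:B_\Lambda\to\mathbb Z$ is a nonconstant polynomial of degree at most two along every line parallel to some coordinate axis. It then takes each value at most $2n/(2\Lambda+1)$ times. Bessel's inequality in time gives
$$\frac1n\sum_{k\in B_\Lambda}\Big|\int_0^te^{it'P(k)}\varphi(t')\,dt'\Big|^2\le\frac C\Lambda\int_0^T|\varphi|^2. \tag{A.4}$$
Each of the four terms of $\mathcal R$ is linear in the orthonormal variables $\zeta_k$, or in their conjugates. The second moment of its contribution is therefore an average over $k$. We expand its deterministic factor in Fourier modes $l$ and apply Parseval's identity.

- For $gW_3$, use (A.4) with $P=|k+l|^2$ and $\varphi=\widehat W_3(\cdot,l)$, and sum over $l$.
- For the terms with $v$ and $\bar v$, note that $\sum_j|\hat a(j)|<\infty$. By Minkowski's inequality, we may replace $a$ in $v$ by $e^{ij\cdot x}$, provided the bound is uniform in $j$. The phases are then $|k+j+l|^2-|k+j|^2$ and $|l-k-j|^2+|k+j|^2$. In the first case $l\ne0$, because $W_1-\omega$ has mean zero. So (A.4) applies to both, with $e^{\mp i\vartheta(t)}$ absorbed into $\varphi$.
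- The last term gives the coefficients $2(k\cdot l)\int_0^te^{it'|k+l|^2}\hat u(t',l)\,dt'$. For $|k|\le2|l|$, use (A.4) with $\varphi=|l|^2\hat u$. For $|k|>2|l|$, integrate by parts in time and use
$$\frac{|k\cdot l|}{|k+l|^2}\le\frac{4|l|}{|k|}\le2 .$$
The remaining integral is covered by (A.4) with $\varphi=\partial_t\hat u$. The boundary terms contribute at most $Cn^{-1}\sum_{k\in B_\Lambda\setminus\{0\}}|k|^{-2}\sup_t\|u\|_{H^1}^2\le C/\Lambda$.

All the sums over $l$ are bounded by Proposition A.3.

**(Step 3)** Under (A.2), we have $\|\rho\|\le o(1)(\|y\|+C)$. Duhamel's formula and Gronwall's inequality applied to (A.3) give
$$\|y(T)\|\le o(1)+\|I(T)\|+C\int_0^T\|I(t)\|\,dt .$$
Chebyshev's inequality completes the proof, with $\vartheta=\vartheta(T)$. ∎

### A.5. Proof of Theorem 3.1(a)

Fix $a\in H^2\setminus\{0\}$ and set
$$d_m(V,a)=\inf_{\mathcal N\in\mathfrak N_m}\|\mathcal G_V(a)-\mathcal N[a,V]\|.$$
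For $m=2^j$, choose $\Lambda$ with $n\asymp m^{1+\delta/q}$. Then $\alpha=c_0\Lambda^{-s-2}\asymp m^{-q-\delta}$.

**(Step 1)** We isolate one band. If $c_0$ is small, then $\alpha^2|k|^4/n\le\mu_k$ on $B_\Lambda$. Hence $V$ has the law of $h-\alpha\Delta g$, where $h$ is a Gaussian field independent of $g$. Condition on $h$, and suppose that $\|h\|_\infty\le R$.

With $Z$ as in Lemma A.3, define
$$\varsigma^2=\frac1n\sum_{k\in B_\Lambda}|k|^4\asymp\Lambda^4,\qquad b=-\frac{\Delta g}{\varsigma},\qquad\beta(x)=\mathbb E\,Z(x)b(x),\qquad Y=Z-\beta b .$$
Both $(\mathbb E|Z(x)|^2)^{1/2}$ and $|\beta(x)|$ are at most $\|u(T)\|_\infty+\sum_l|\hat a(l)|$. Thus $b$ and $Y$ are images of $g$ under uniformly bounded linear maps. They satisfy the hypotheses of Lemma A.2, and $\operatorname{Var}\|Y\|^2\le C/n$.

**(Step 2)** We show that $Y$ is not small. We have $Y=n^{-1/2}\sum_k\zeta_ke^{ik\cdot x}y_k(x)$, where
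$$y_k=u(T)-\frac{|k|^2}{\varsigma}\beta-e^{-i\vartheta}\sum_l\hat a(l)e^{-iT|k+l|^2}e^{il\cdot x}.$$
Therefore $\mathbb E\|Y\|^2=n^{-1}\sum_k\|y_k\|^2$, and
$$\|y_{k+e_1}-y_k\|^2=\sum_l|\hat a(l)|^2\,\big|e^{-iT(2k_1+2l_1+1)}-1\big|^2+O(1/\Lambda).$$

For an integer $t$, the numbers $e^{-iT(2t-1)}$ and $e^{-iT(2t+1)}$ have ratio $e^{2iT}$. If this ratio is $1$, both equal $e^{-iT}\ne1$. In either case, one of the two is bounded away from $1$, uniformly in $t$.

It follows that the squared norms of any three consecutive $y_k$ sum to at least $c\|a\|^2$ when $\Lambda$ is large. Hence $\mathbb E\|Y\|^2\ge16\eta^2$, where $\eta=c_T\|a\|$ and $c_T>0$ depends only on $T$.

**(Step 3)** We compare with the networks. For $f\in\mathcal F_m$, put
$$\tilde f(x,t)=\alpha^{-1}\big[f\big(x,a(x),h(x)+\alpha\varsigma t\big)-u(T,x)\big]-\beta(x)t .$$
This class has pseudo-dimension at most $D=Cm\log m$, and
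$$\alpha^{-1}\big(\mathcal G_V(a)-f(\cdot,a,V)\big)=Y-\tilde f(\cdot,b)+\Big(\frac{\tilde u(T)-u(T)}\alpha-Z\Big).$$
By Step 2 and Lemmas A.2 and A.3, the following hold outside conditional probability $C(\Lambda^{-1}+(D/n)^{1/9})$:

- $\|Y\|\ge3\eta$;
- $\inf_f\|Y-\tilde f(\cdot,b)\|\ge2\eta$;
- the last bracket has norm at most $\eta$.

On this event, Lemma A.1 gives $d_m(V,a)\ge\eta\alpha$. Under (A.2), $\|V\|_\infty\le R-1$ implies $\|h\|_\infty\le R$. Consequently,
$$\mathbb P\big(\|V\|_\infty\le R-1,\ d_m(V,a)<\eta\alpha\big)\le C\big(\Lambda^{-1}+(D/n)^{1/9}\big).$$

**(Step 4)** The last bound is summable over $m=2^j$. Apply the Borel–Cantelli lemma for each integer $R$. Almost surely,
$$\liminf_{j\to\infty}\,2^{j(q+\delta)}d_{2^j}(V,a)\ge c\|a\|,$$
with $c$ independent of $a$.

The function $d_m(V,a_\xi)$ is an infimum of continuous functions of $(V,\xi)$, so it is jointly measurable. Fubini's theorem and Fatou's lemma give, for almost every $V$,
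$$\liminf_{j\to\infty}\,2^{j(q+\delta)}\inf_{\mathcal N\in\mathfrak N_{2^j}}\operatorname{Err}(\mathcal N)\ge c\,(\mathbb E_\xi\|a_\xi\|^2)^{1/2}>0 .$$
The sets $\mathfrak N_m$ increase with $m$, so this bounds the error for every $m$. Taking a sequence $\delta\downarrow0$ proves (a). ∎

## Appendix B. Proof of the Upper Bounds

Throughout this appendix, $\epsilon=2$ or $\lambda=0$. We fix a potential $V\in\bigcap_{t<s}C^t$ and an exponent $\gamma\in[2,s+2)$.

### B.1. Analytic dependence on the parameters

Multiplication by $V$ is bounded on $H^t$ for $0\le t<s$. By interpolation and elliptic regularity, the domain of $(C-\Delta-V)^{\gamma/2}$ is $H^\gamma$ for large $C$. Hence $e^{it(\Delta+V)}$ is a bounded, strongly continuous group on $H^\gamma$. Proposition A.3 and the estimate $\|F(u)\|_{H^\gamma}\le C(1+\|u\|_\infty^2)\|u\|_{H^\gamma}$ then give $u\in C([0,T];H^\gamma)$.

Duhamel's equation is polynomial in $(\operatorname{Re}u,\operatorname{Im}u)$ on this space. Its linearization is the identity plus a Volterra operator, so it is invertible. By the analytic implicit function theorem, $\xi\mapsto\mathcal G(a_\xi)\in H^\gamma$ is real-analytic near $\Xi$.

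The tensor Chebyshev series of $a_\xi$ and $\mathcal G(a_\xi)$ therefore converge geometrically. Denote their coefficients by $a_\nu$ and $u_\nu$, and put $J_p=\{0,\dots,p-1\}^r$. Then
$$\sup_\nu\|u_\nu\|_{H^\gamma}\le C,\qquad\sup_{\xi\in\Xi}\Big\|\big(a_\xi,\mathcal G(a_\xi)\big)-\sum_{\nu\in J_p}(a_\nu,u_\nu)T_\nu(\xi)\Big\|\le Ce^{-cp}. \tag{B.1}$$

### B.2. Construction of the mode-wise network

A *ridge function* is a function $(w\cdot x+b)_+$ on $[0,2\pi)^d$. Ridge functions span a dense subspace of $L^2$. Let $\Pi$ be the orthogonal projection onto the span of the modes.

**Lemma B.1.** *Suppose that one mode is constant, and that some linear combination $\chi$ of $n_0$ ridge functions satisfies $\langle\chi,\phi_k\rangle\ne0$ for all $k$. Put $\varrho=\max_{\nu\in J_p}\|(I-\Pi)u_\nu\|$. Then there is a GSO with*
$$L\le Cp^2,\qquad d_v\le C(p^{r+1}+n_0),\qquad\sup_{\xi\in\Xi}\|\mathcal G(a_\xi)-\mathcal N[a_\xi]\|\le C(p^r\varrho+e^{-cp}).$$
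*The constants do not depend on the modes.*

*Proof.* We first use ReLU. Layers with $R_{\ell,k}=0$ apply an ordinary network pointwise, and the identity $t=t_+-(-t)_+$ carries channels forward.

By [22, Proposition 3], a ReLU network of size $O(\log(1/\eta))$ multiplies two bounded numbers with error $\eta$. Use such products, with $\eta=e^{-Cp}$, in the three-term Chebyshev recurrence. This evaluates $\sum_{\nu\in J_p}z_\nu T_\nu(\xi)$ within $e^{-p}$, for bounded inputs $z_\nu$ and $\xi\in\Xi$. The depth is $O(p^2)$ and the width is $O(p^{r+1})$.

**(Step 1)** We load the functions $u_\nu$. The first layer computes the ridge functions in $\chi$. In the second layer, the multipliers $\langle\psi,\phi_k\rangle/\langle\chi,\phi_k\rangle$ turn $\chi$ into $\Pi\psi$, for any real $\psi$. Do this for the real and imaginary parts of each $u_\nu$, $\nu\in J_p$. Clip the results at $\sup_\nu\|u_\nu\|_\infty$. We obtain bounded channels $\tilde u_\nu$ with $\|\tilde u_\nu-u_\nu\|\le\varrho$.

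**(Step 2)** We recover $\xi$. By Assumption 3.2, the closure of the set of quotients $(a_\xi-a_{\xi'})/|\xi-\xi'|$ is compact and does not contain zero. Hence there are finitely many ridge functions $\chi_j$ such that $\Gamma(\xi)=(\langle a_\xi,\chi_j\rangle)_j$ is an analytic embedding of $\Xi$.

Near each point of $\Gamma(\Xi)$, the parameter $\xi$ is an analytic function of $r$ real coordinates of $\Gamma(\xi)$. Glue finitely many of these local inverses, defined on small boxes, with a piecewise linear partition of unity. The result is a Lipschitz left inverse of $\Gamma$, defined near $\Gamma(\Xi)$.

The partition is computed by a fixed ReLU network. Each local inverse, with its argument clipped to its box, is approximated within $Ce^{-cp}$ by a Chebyshev sum as above. The GSO computes $\Gamma(\xi)$ within $Ce^{-p}$ by forming the products $a_\xi\chi_j$ and averaging them with the constant mode. After applying the approximate inverse and clipping, it holds constant channels $\tilde\xi\in\Xi$ with $|\tilde\xi-\xi|\le Ce^{-cp}$.

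**(Step 3)** The network outputs its approximation of $\sum_{\nu\in J_p}\tilde u_\nu T_\nu(\tilde\xi)$. The error bound follows from (B.1), the bound $|T_\nu|\le1$, and the Lipschitz continuity of $\xi\mapsto\mathcal G(a_\xi)$.

For GELU, $\sigma(Kt)/K\to t_+$ uniformly as $K\to\infty$. All layers are Lipschitz in $L^2$, so rescaling the weights gives the same bound. ∎

### B.3. Proof of Theorem 3.1(b)

Take the Fourier modes in $B_\Lambda$. For small $t>0$, the ridge function $(t-x_1-\dots-x_d)_+$ has nonzero Fourier coefficients throughout $B_\Lambda$, so $n_0=1$. The multipliers in Step 1 above have the required conjugate symmetry. By (B.1), $\varrho\le C\Lambda^{-\gamma}$.

With $p=\lceil C\log\Lambda\rceil$, Lemma B.1 gives size $O(p^{2r+4}\Lambda^d)$, depth $O(p^2)$ and error $O(p^r\Lambda^{-\gamma})$. Choose $\gamma$ close enough to $s+2$. ∎

### B.4. Proof of Theorem 3.1(c)

Retain the constant and $4p^r$ POD modes, or all of them if there are fewer. The real and imaginary parts of $a_\nu$ and $u_\nu$, $\nu\in J_p$, span a space of dimension at most $4p^r$. By (B.1), every snapshot lies within $Ce^{-cp}$ of this space. Put
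$$Q(\xi)=\sum_{\nu\in J_p}\big((I-\Pi)a_\nu,(I-\Pi)u_\nu\big)T_\nu(\xi).$$
The optimality of POD and (B.1) give $M^{-1}\sum_i\|Q(\xi^{(i)})\|^2\le Ce^{-2cp}$, where $\xi^{(i)}$ are the training parameters.

Divide $\Xi$ into $K=(4rp^2)^r$ cubes of side $1/(2rp^2)$. By Chernoff's bound, every cube contains at least $M/(2K)$ training parameters, except with probability $Ke^{-M/(8K)}\le Ce^{-cp}$. Each cube then contains a point where $\|Q\|\le Cp^re^{-cp}$.

Markov's inequality for polynomials gives $\|\partial_jQ\|\le p^2\sup_\Xi\|Q\|$. Thus $Q$ varies by at most $\frac12\sup_\Xi\|Q\|$ on each cube, and so $\sup_\Xi\|Q\|\le Cp^re^{-cp}$. Each Chebyshev coefficient of $Q$ is at most $2^r$ times this supremum. Hence $\varrho\le Cp^re^{-cp}$.

Finally, each mode has a nonzero inner product with some ridge function. A generic combination of these $N$ ridge functions serves as $\chi$, so $n_0\le N\le4p^r+1$. Lemma B.1 gives $S\le Cp^2p^{2r+2}p^r=Cp^{3r+4}$, and the stated error after decreasing $c$. ∎

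## Appendix C. Proofs for Exact Diagonalization

### C.1. Proof of Theorem 4.1

**(Step 1)** Assume (4.1). Let $\rho_\pm$ be the roots of $t^2=ct+1$, so that $\rho_++\rho_-=c$ and $\rho_+\rho_-=-1$. By polarization,
$$\langle(A-\rho_-)a,(A-\rho_+)b\rangle=\langle Aa,Ab\rangle-c\langle a,Ab\rangle-\langle a,b\rangle=0 .$$
Thus the spaces $E_\pm=(A-\rho_\mp)E$ are orthogonal.

Put $a^\pm=\pm(A-\rho_\mp)a/(\rho_+-\rho_-)\in E_\pm$. Then $a=a^++a^-$ and $Aa=\rho_+a^++\rho_-a^-$. Since $1+\rho_+\rho_-=0$, the mixed terms in $\Sigma$ cancel:
$$\Sigma=(1+\rho_+^2)\sum_ja_j^+\otimes a_j^++(1+\rho_-^2)\sum_ja_j^-\otimes a_j^- .$$
We can therefore choose each $\phi_k$ in $E_+$ or $E_-$. This is automatic when the nonzero eigenvalues are simple. If $\phi_k\in E_\pm$, then $\langle Aa,\phi_k\rangle=\rho_\pm\langle a,\phi_k\rangle$ for all $a\in E$. This proves (4.2). Since $Aa_j$ lies in the range of $\Sigma$, POD diagonalizes $A$.

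**(Step 2)** Conversely, suppose that POD diagonalizes $A$. Let $\iota:E_0\to H$ be the inclusion of a finite-dimensional subspace of $E$. Put $A_0=A|_{E_0}$, $B=\iota^*A_0$ and $Q=A_0^*A_0-I$.

Any positive definite operator $X$ on $E_0$ equals $\sum_ja_j\otimes a_j$ for some inputs spanning $E_0$. For these inputs, $\Sigma=\iota X\iota^*+A_0XA_0^*$. The operator $R=\sum_kR_k\phi_k\otimes\phi_k$ is symmetric, commutes with $\Sigma$, and satisfies $R\iota=A_0$. Hence $B$ is symmetric, and so is
$$\iota^*\Sigma R\iota=XB+BX(Q+I).$$
It follows that $BXQ=QXB$. By linearity, this holds for every symmetric $X$.

Suppose that $B\ne0$, and let $v$ be an eigenvector with $Bv\ne0$. Taking $X=v\otimes v$ gives $Qv=cBv$ for some $c$. The operator $Q'=Q-cB$ satisfies the same identity as $Q$, and $Q'v=0$. Taking $X=v\otimes z+z\otimes v$ shows that $Q'z$ is parallel to $v$. It is also orthogonal to $v$, so $Q'=0$.

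If some $a\in E$ has $\langle a,Aa\rangle\ne0$, that vector determines $c$. Letting $E_0$ range over the subspaces containing it proves (4.1).

**(Step 3)** It remains to treat the case where $a\perp Aa$ for all $a\in E$. Use the single input $a\ne0$. If $\|Aa\|\notin\{0,\|a\|\}$, then $a/\|a\|$ belongs to every POD basis, up to sign. This forces $Aa$ to be parallel to $a$, a contradiction. So $\|Aa\|/\|a\|\in\{0,1\}$. This ratio is constant, by continuity on two-dimensional subspaces. As $A\ne0$, it equals $1$, and (4.1) holds. ∎

### C.2. Proof of Corollary 4.1

Part (a) is Theorem 4.1 for the Schrödinger example, since the training inputs span all the $a_\xi$.

For (b), put $\tau=n^{-1}\sum_{k\in B_\Lambda}e^{-iT|k|^2}$. By Weyl's equidistribution theorem, $\tau\to0$. The fields $b=g$ and $Y=e^{iT\Delta}g-\tau g$ satisfy the hypotheses of Lemma A.2, and $\|Y\|\ge(1-|\tau|)\|g\|$.

For fixed $\xi\ne0$, the input $a_\xi$ has the law of $|\xi|g$. Apply Lemma A.2 to the functions $|\xi|^{-1}f(x,|\xi|t)-\tau t$, $f\in\mathcal F_m$. Together with Lemma A.1, this gives
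$$\mathbb E\Big(\|a_\xi\|-\inf_{\mathcal N\in\mathfrak N_m}\|\mathcal G(a_\xi)-\mathcal N[a_\xi]\|\Big)_+^2\le C\Big(|\tau|^2+\Big(\frac{m\log m}{n}\Big)^{1/9}\Big)\to0,$$
uniformly in $\xi$. Integrating in $\xi$ and using the triangle inequality, we obtain
$$\inf_{\mathcal N\in\mathfrak N_m}\operatorname{Err}(\mathcal N)\ge\operatorname{Err}(0)-o(1)\quad\text{in probability}.$$
Since $\operatorname{Err}(0)^2=\frac13\sum_j\|g_j\|^2\to r/3$ in probability, the claim follows. ∎
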